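# STRONG CONSISTENCY OF BATCHING UNDER SLOW MIXING: EXACT LIMITS ON THE BATCH SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batching approximates the sampling distribution of an error $\theta_n-\theta$ by recomputing the estimator on contiguous batches of one stationary output series. We determine when this approximation converges almost surely, assuming only a central limit theorem and strong mixing. No mixing rate is needed: with median centering, all diverging batch sizes up to $n^{1-\delta}$ work, for any $\delta>0$ and any amount of overlap. For the usual batching schemes we give a series test that is necessary and sufficient over the class of strongly mixing processes. For regularly decaying mixing bounds $\alpha(g)\le e^{-\lambda(g)}$ with $\lambda(g)=o(\log g/\log\log g)$, the critical batch size is $n\,2^{-\log n/\lambda(n)}$, and the constant in the exponent is exact. We also characterize the strong consistency of the OB-I and OB-II estimators of Jeon, Chu, Pasupathy and Shashaani, which corrects and strengthens their main theorem.

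**Keywords:** output analysis, overlapping batches, subsampling, strong mixing

## 1. INTRODUCTION

A simulationist who estimates a steady-state quantity, such as a percentile of customer delay, often works with a single run that is lengthened as needed. Any assessment of the estimator's error must then come from that run. The natural guarantee in this setting is *strong consistency*: the assessment should become correct along almost every sample path. It is often reasonable to assume that distant parts of the output are nearly independent, but much harder to verify how fast the dependence decays. This paper asks how much of that knowledge strong consistency requires.

### 1.1 Batching for Uncertainty Quantification

Let $(Y_1,\dots,Y_n)$ be the start of a stationary series, and let $\theta_n$ be an estimator of $\theta\in\mathbb R^p$ computed from it. Choose a batch size $m_n$ and an offset $d_n$, both in $\{1,\dots,n\}$. Batch $i$ consists of $Y_{(i-1)d_n+1},\dots,Y_{(i-1)d_n+m_n}$, and there are $b_n=\lfloor (n-m_n)/d_n\rfloor+1$ batches. Let $\theta_{i,n}$ be the estimator computed from batch $i$. If the batch estimates are centered at $c\in\mathbb R^p$, the error of the batching approximation is

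$$\Delta_n(c):=\sup_{t\in\mathbb R^p}\left|\frac1{b_n}\sum_{i=1}^{b_n}\mathbb I\{\sqrt{m_n}\,(\theta_{i,n}-c)\le t\}-P\big(\sqrt n\,(\theta_n-\theta)\le t\big)\right|.$$

We consider three centers.

- **OB-I** uses $\theta_n$.
- **OB-II** uses the average $\bar\theta_n$ of the batch estimates.
- **OB-M** uses a coordinatewise median $\check\theta_n$ of the batch estimates.

The first two are the estimators of Jeon, Chu, Pasupathy and Shashaani (2023), henceforth JCPS. Median centering has been used before in subsampling, by Bertail et al. (2004) and Doukhan et al. (2011). A method with center $c_n$ is *strongly consistent* if $\Delta_n(c_n)\to0$ almost surely.

### 1.2 Related Work

Overlapping batches have a long history in output analysis; see Meketon and Schmeiser (1984) and Su et al. (2023). Fully overlapping OB-I is the subsampling estimator of Politis and Romano (1994). They prove consistency *in probability* under strong mixing when $m_n\to\infty$ and $m_n/n\to0$; Tewes et al. (2019) give extensions.

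Almost sure results have needed more. The one in Politis and Romano (1994) concerns subsets of independent data. It assumes that $\sum_n e^{-cn/m_n}<\infty$ for all $c>0$ and that $\sqrt{m_n}(\theta_n-\theta)\to0$ almost surely. Doukhan et al. (2011) treat Lipschitz statistics of weakly dependent series, with polynomially decaying dependence coefficients and $m_n=O(n^{1-\delta})$.

The main theorem of JCPS (their Theorem 4.1) asserts that OB-I and OB-II are strongly consistent under stationarity, a central limit theorem, and the conditions

$$\sum_g (g+1)\,\alpha(g)^{\delta/(2+\delta)}<\infty\ \text{ for some }\delta>0,\qquad m_n\to\infty,\qquad \frac{m_n}{n}\to0,\qquad \sum_n b_n^{-2}<\infty. \tag{1}$$

Lemma 4.3 below shows that this statement needs two repairs. The center must converge almost surely at a suitable speed, and heavily overlapping batches cannot be counted as separate batches.

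### 1.3 Summary of Insight and Contribution

The quantity that governs strong consistency is the *effective number of batches*

$$k_n:=\frac{n}{m_n\vee d_n}.$$

The paper makes three contributions.

1. **(no mixing rate)** OB-M is strongly consistent under strong mixing alone if $\sum k_n^{-s}<\infty$ for *some* $s$. It is enough to sum over those $n$ at which a new pair $(m_n,d_n)$ appears (Theorem 3.1). When the offset is a function of the batch size, this condition is also necessary (Theorem 4.1).
2. **(exact trade-off)** Off an exceptional event, each doubling of $k_n$ multiplies our bound on the failure probability by essentially one factor of the mixing coefficient (Theorem 3.2). For slow mixing rates this gives the critical batch size with its exact constant (Theorem 4.2).
3. **(centering)** Under the same conditions, OB-I and OB-II are strongly consistent exactly when their centers are within $o(m_n^{-1/2})$ of $\theta$ almost surely.

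The table illustrates the results for OB-M with fully overlapping or non-overlapping batches.

| Knowledge about $\alpha(g)$ | Strongly consistent if | Can fail if |
|---|---|---|
| $\alpha(g)\to0$ | the series test holds, e.g. $k_n\ge n^{\delta}$ | the series test fails |
| $O((\log g)^{-a})$, $a>0$ | $k_n\sim2^{c\log n/(a\log\log n)}$, $c>1$ | $c<1$ |
| $O(e^{-(\log g)^a})$, $0<a<1$ | $k_n\sim 2^{c(\log n)^{1-a}}$, $c>1$ | $c<1$ |
| $O(g^{-a})$, $a>0$ | $k_n/\log n\to\infty$ | $k_n\sim(\log n)^\beta$, $0<\beta<1$ |

The proofs borrow several ideas. Dehling and Philipp (1982) applied Grothendieck's inequality to strong mixing. Marton and Shields (1994) used the ergodic theorem to find many good splitting times for weak Bernoulli processes. Induction over scales is standard under $\rho$-mixing (Shao, 1995), and recursive splitting with a gap appears in Merlevède et al. (2009). We discard bad intervals by a stopping argument of Calderón–Zygmund type. Building counterexamples from independent components is also a standard technique (see Bradley, 2005).

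## 2. MATHEMATICAL PRELIMINARIES

### 2.1 Notation

(i) Inequalities between vectors hold coordinatewise, and $\log$ is the natural logarithm. (ii) The observations lie in a Polish space $\mathcal Y$, which we may identify with a Borel subset of $[0,1]$. (iii) A stationary series is extended to $t\in\mathbb Z$ and realized on its path space. (iv) $\mathcal F_a^b:=\sigma(Y_t:a\le t\le b)$. (v) For each sample size, the estimator may be any measurable function of the observations.

### 2.2 Definitions

**Definition 2.1 (Mixing Coefficients).** For $\sigma$-fields $\mathcal A,\mathcal B$, let

$$\alpha(\mathcal A,\mathcal B):=\sup_{A\in\mathcal A,\,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|.$$

Let $\rho(\mathcal A,\mathcal B)$ be the supremum of the correlations between elements of $L^2(\mathcal A)$ and $L^2(\mathcal B)$. Put $\alpha(g):=\alpha(\mathcal F_{-\infty}^0,\mathcal F_g^\infty)$, and define $\rho(g)$ likewise. Then $\alpha(g)\le\rho(g)$.

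**Definition 2.2 (Collapse).** Batching *collapses* if, with probability one, there are infinitely many $n$ for which $\theta_{1,n}=\dots=\theta_{b_n,n}$.

If the limit law is univariate normal, collapse gives $\limsup_n\inf_c\Delta_n(c)\ge1/2$ almost surely. No choice of center is then strongly consistent.

### 2.3 Assumptions

**Assumption 1 (Stationarity).** The series $\{Y_t\}$ is strictly stationary.

**Assumption 2 (CLT).** $\sqrt n(\theta_n-\theta)$ converges in distribution to $N(0,\Sigma)$, where every $\Sigma_{jj}>0$. We write $\Phi$ for the limiting distribution function, which is continuous.

**Assumption 3 (Strong Mixing).** $\alpha(g)\to0$ as $g\to\infty$.

Assumptions 1 and 3 imply that the series is ergodic.

### 2.4 Useful Results

**Theorem 2.3 (Ibragimov, 1962).** If $F$ is $\mathcal A$-measurable and $G$ is $\mathcal B$-measurable, then $|\mathrm{Cov}(F,G)|\le4\,\alpha(\mathcal A,\mathcal B)\|F\|_\infty\|G\|_\infty$.

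**Theorem 2.4 (Grothendieck; see Pisier, 2012).** Let $S,T$ be compact metric spaces, and let $\varphi$ be a bounded real bilinear form on $C(S)\times C(T)$. There are probability measures $\mu$ on $S$ and $\nu$ on $T$ such that, for all $f$ and $h$,

$$|\varphi(f,h)|\le2\,\|\varphi\|\,\|f\|_{L^2(\mu)}\|h\|_{L^2(\nu)}.$$

**Theorem 2.5 (Csáki–Fischer; see Bradley, 2005).** If the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$, $i\ge1$, are independent, then $\rho(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i)=\sup_i\rho(\mathcal A_i,\mathcal B_i)$.

**Theorem 2.6 (Pólya).** If distribution functions on $\mathbb R^p$ converge on a dense set to a continuous distribution function, then they converge uniformly.

## 3. STRONG CONSISTENCY OF OB-I, OB-II AND OB-M

Batch sizes and offsets are deterministic unless stated otherwise. Let $\mathcal N$ be the set of sample sizes $n$ at which the pair $(m_n,d_n)$ is used for the first time.

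**Theorem 3.1 (Strong Consistency).** *Suppose Assumptions 1–3 hold, $m_n\to\infty$, and at least one of the following conditions is satisfied.*

**(B.1)** *For some $s>0$, $\ \sum_{n\in\mathcal N}k_n^{-s}<\infty$.*

**(B.2)** *There are deterministic integers $v_n\ge m_n\vee d_n$ and reals $\lambda_n\to\infty$ such that*

$$\alpha(v_n)\le e^{-\lambda_n},\qquad \frac{n}{v_n\lambda_n}\to\infty,\qquad \liminf_{n\to\infty}\frac{\lambda_n}{\log n}\log_2\frac{n}{v_n\lambda_n}>1 .$$

*Then, with probability one, every sequence of centers $c_n$ satisfies*

$$\Delta_n(c_n)\to0\quad\Longleftrightarrow\quad\sqrt{m_n}\,(c_n-\theta)\to0. \tag{2}$$

*Moreover:*

*(a) OB-M is strongly consistent.*

*(b) OB-I is strongly consistent if and only if $\sqrt{m_n}(\theta_n-\theta)\to0$ almost surely.*

*(c) OB-II is strongly consistent if and only if $\sqrt{m_n}(\bar\theta_n-\theta)\to0$ almost surely.*

*If (B.2) holds with lower limit greater than $3$, the conclusions also hold for arbitrary data-dependent $m_n,d_n\le v_n$ such that $m_n\to\infty$ almost surely.*

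Some observations help to interpret the theorem.

1. Suppose $m_n\vee d_n\le n^{1-\delta}$ with $0<\delta<1$. Take $v_n=\lceil n^{1-\delta}\rceil$ and let $\lambda_n\to\infty$ slowly. Then (B.2) holds with an infinite lower limit for *every* strongly mixing series. In this range, batch sizes and offsets may be chosen from the data.
2. For non-overlapping batches, $b_n=\lfloor k_n\rfloor$. The last condition in (1) therefore implies (B.1), and the first condition in (1) is superfluous.
3. Suppose $\alpha(g)=O(g^{-a})$ for some $a>0$, which is weaker than the rate in (1). Then $k_n/\log n\to\infty$ suffices. Take $v_n=m_n\vee d_n\vee\lceil\sqrt n\rceil$ and $\lambda_n=(a/3)\log n$.
4. Condition (B.2) forces $m_n=o(n/\log n)$. Indeed, with $x_n=n/(v_n\lambda_n)\to\infty$, we eventually have $n/v_n\ge x_n\log n/\log_2x_n$. So under (B.2), OB-I is strongly consistent whenever $\theta_n-\theta=O(\sqrt{\log n/n})$ almost surely.
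5. The same conclusion holds for OB-II if $\theta_n$ is a sample mean and $d_n$ divides $m_n$. In that case telescoping gives $\|\bar\theta_n-\theta\|\le 2(b_nd_n)^{-1}\max_{j\le n}j\|\theta_j-\theta\|$.

Theorem 3.1 rests on a deviation inequality. For measurable $f:\mathcal Y^m\to[0,1]$, let $\bar f_n$ be the average of $f$ over the batches of size $m$ and offset $d$ contained in $(Y_1,\dots,Y_n)$. Write $Ef:=Ef(Y_1,\dots,Y_m)$.

**Theorem 3.2 (Deviation Inequality).** *Suppose Assumptions 1 and 3 hold, and let $\epsilon\in(0,1)$. There are a constant $C=C(\epsilon)$ and an almost surely finite random variable $N$ with the following property. Let $m,d,v,\Lambda$ be positive integers with $m\vee d\le v$, $\Lambda\ge C$ and $\alpha(v)\le e^{-\Lambda}$. Then for every $\kappa\ge C\Lambda$ and every measurable $f:\mathcal Y^m\to[0,1]$,*

$$P\big(|\bar f_n-Ef|>\epsilon\ \text{ for some } n\ge N\vee\kappa v\big)\le\exp\Big\{-(1-\epsilon)\,\Lambda\log_2\frac{\kappa}{C\Lambda}\Big\}. \tag{3}$$

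The variable $N$ depends only on $\epsilon$ and the series. It does not depend on $f,m,d,v,\Lambda$ or $\kappa$. We can therefore sum (3) over many statistics without knowing anything about the tail of $N$.

### 3.1 Proofs of Theorem 3.1 and Theorem 3.2

We first show that, at most times $t$, strong mixing yields a correlation bound that remains useful for rare events. For an integer $\Lambda\ge1$, let $g_\Lambda$ be the least $g\ge1$ with $\alpha(g)\le e^{-\Lambda}$.

**Lemma 3.3 (Good Cuts).** *Under Assumptions 1 and 3, there are events $G_\Lambda(a,t,b)\in\mathcal F_a^b$, defined for $a\le t$ and $b\ge t+g_\Lambda$, with the following properties.*

*(i) For $A\in\mathcal F_a^t$ and $B\in\mathcal F_{t+g_\Lambda}^b$,*

$$P\big(A\cap B\cap G_\Lambda(a,t,b)\big)\le P(A)P(B)+8\Lambda^2e^{-\Lambda}\sqrt{P(A)P(B)}.$$

*(ii) Fix an integer $\Lambda_0\ge2$. Call $t$ bad if $G_\Lambda(a,t,b)$ fails for some $\Lambda\ge\Lambda_0$ and some $a,b$. The fraction of bad times in $\{1,\dots,n\}$ converges almost surely to a constant no larger than $2/(\Lambda_0-1)$.*

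*Proof.* Put $g=g_\Lambda$. The past $(Y_t)_{t\le0}$ and the future $(Y_t)_{t\ge g}$ take values in the compact space $[0,1]^{\mathbb N}$. By Theorem 2.3, the covariance between continuous functions of the past and of the future is a bilinear form of norm at most $4e^{-\Lambda}$. Let $\mu,\nu$ be the measures from Theorem 2.4.

The resulting inequality extends to bounded Borel functions. To see this, approximate them by continuous functions in $L^2(\mu+\text{law of the past})$ and $L^2(\nu+\text{law of the future})$. Changing a function on a $P$-null set does not affect a covariance, so we may drop the singular parts of $\mu$ and $\nu$.

We obtain an $\mathcal F_{-\infty}^0$-measurable $U\ge0$ and an $\mathcal F_g^\infty$-measurable $V\ge0$, each of mean at most one, such that

$$|P(A\cap B)-P(A)P(B)|\le8e^{-\Lambda}\sqrt{E[U\mathbb I_A]\,E[V\mathbb I_B]},\qquad A\in\mathcal F_{-\infty}^0,\ B\in\mathcal F_g^\infty. \tag{4}$$

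Define

$$G_\Lambda(a,0,b):=\{E[U\mid\mathcal F_a^0]\le\Lambda^2\}\cap\{E[V\mid\mathcal F_g^b]\le\Lambda^2\},$$

and define the events for other $t$ by shifting.

For (i), apply (4) to $A'=A\cap\{E[U\mid\mathcal F_a^0]\le\Lambda^2\}$ and to the analogous $B'$. These satisfy $E[U\mathbb I_{A'}]\le\Lambda^2P(A)$ and $E[V\mathbb I_{B'}]\le\Lambda^2P(B)$.

For (ii), the two conditional expectations are nonnegative martingales as $a$ decreases and $b$ increases. Doob's maximal inequality gives

$$P(0\text{ is bad})\le\sum_{\Lambda\ge\Lambda_0}2\Lambda^{-2}\le \frac{2}{\Lambda_0-1}.$$

The ergodic theorem completes the proof. ∎

The next lemma is the main step.

**Lemma 3.4.** *Suppose Assumptions 1 and 3 hold, and let $\epsilon\in(0,1)$. There are $C'=C'(\epsilon)$ and an almost surely finite $N$ with the following property. Let $w,\Lambda,K$ be positive integers with $\Lambda\ge C'$, $K\ge C'\Lambda$ and $\alpha(w)\le e^{-\Lambda}$. Let $W_j$ be $\mathcal F_{(j-1)w+1}^{(j+1)w}$-measurable, with $|W_j|\le1$ and $EW_j=0$. Then*

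$$P\Big(N\le Kw,\ \max_{K'\le K}\Big|\sum_{j=1}^{K'}W_j\Big|>\epsilon K\Big)\le\exp\Big\{-(1-\epsilon)\Lambda\log_2\frac{K}{C'\Lambda}\Big\}.$$

*Proof.* Fix the constants

$$\tau=\frac{\epsilon}{20},\qquad \gamma=1-\frac{\tau}{\log2},\qquad \omega=\frac12\Big(\frac{\tau^2}{2}\Big)^{1/\gamma},\qquad D=\frac2\omega,\qquad C_1=\lceil e\,\tau^{-2/\tau}\rceil .$$

Thus $2^{1-\gamma}=e^\tau$ and $(2\omega)^\gamma=\tau^2/2$. Choose an integer $\Lambda_0\ge 2$ with $2/(\Lambda_0-1)<\omega\tau/6$. By Lemma 3.3(ii), there is an almost surely finite $N$ such that

$$\#\{1\le t\le n:\ t\text{ is bad}\}\le\frac{\omega\tau}{6}\,n\qquad\text{for all }n\ge N. \tag{5}$$

Below, $C'\ge\Lambda_0$ is taken large enough, depending only on $\epsilon$.

**Step 1: segments.** Put $L=C_1\Lambda$ and $R=\lceil K/(3L)\rceil$, and set $W_j=0$ for $j>K$. Segment $i\in\{1,\dots,R\}$ consists of the indices $3L(i-1)<j\le3Li$. It covers the times $3L(i-1)w<t\le3Liw$. Let $\xi_i$ be the indicator that the sum of the $W_j$ over segment $i$ exceeds $3L\tau$ in absolute value. We claim that

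$$E\xi_i\le27\,\tau^{-2}e^{-(1-\tau)\Lambda}. \tag{6}$$

Split the segment into three residue classes modulo 3. Each class contains $L$ variables, whose time ranges are separated by more than $w$. Put $r=\lceil\tau\Lambda/(2\log(1/\tau))\rceil\le\Lambda$, and expand the $2r$-th power of the sum over one class.

Suppose some index $j$ appears exactly once in a product. Applying Theorem 2.3 just before and just after $W_j$, and using $EW_j=0$, shows that the product has expectation at most $8e^{-\Lambda}$ in absolute value. Every other product involves at most $r$ distinct indices, so there are at most $\binom Lr r^{2r}\le(eLr)^r$ of them.

By Markov's inequality, the class sum exceeds $L\tau$ in absolute value with probability at most

$$\tau^{-2r}\big[(er/L)^r+8e^{-\Lambda}\big].$$

Here $(er/L)^r\le\tau^{2r/\tau}\le e^{-\Lambda}$ and $\tau^{-2r}\le\tau^{-2}e^{\tau\Lambda}$. Summing over the three classes gives (6).

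**Step 2: a pruned tree.** We build a deterministic tree whose nodes are intervals $I$ of consecutive segments. Write $|I|$ for the number of segments in $I$. The root $I_*$ contains all $R$ segments.

A node with $|I|<D$ is terminal. Any other node is split into consecutive children $J_1,J_0,J_2$, with $J_0$ in the middle, such that

$$\omega|I|\le|J_0|\le2\omega|I|,\qquad |J_1|=|J_2|\le|I|/2 .$$

This is possible because $\omega|I|\ge2$, so $|J_0|$ can be given the parity of $|I|$.

Suppose $I$ covers the times $(a,b]$ and $J_0$ covers $(a',b']$. The *candidate cuts* of $I$ are the integers in $(a'+w,\,b'-w]$. They make up at least one third of the times covered by $J_0$. Call $I$ *regular* if $G_\Lambda(a+1,t,b+w)$ holds for at least half of its candidate cuts $t$. If $I$ is irregular, then at least a fraction $\omega/6$ of the times it covers are bad.

For terminal nodes put $S(I)=\sum_{i\in I}\xi_i$. For the other nodes put

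$$S(I)=\mathbb I\{I\text{ is regular}\}\,\big(S(J_1)+S(J_0)+S(J_2)\big).$$

Let $T(I)=S(I)-\tau|I|$. By induction, $T(I)$ is $\mathcal F_{a+1}^{b+w}$-measurable. Since $0\le S(I)\le\sum_{i\in I}\xi_i$, (6) and Markov's inequality give

$$P(T(I)>0)\le27\,\tau^{-3}e^{-(1-\tau)\Lambda}\qquad\text{for every node } I. \tag{7}$$

Now let $A=\{T(J_1)>x_1\}$ and $B=\{T(J_2)>x_2\}$, where $x_1,x_2>0$. Because $g_\Lambda\le w$, every candidate cut $t$ satisfies $A\in\mathcal F_{a+1}^t$ and $B\in\mathcal F_{t+g_\Lambda}^{b+w}$. The indicator that $I$ is regular is at most twice the average, over candidate cuts, of the indicators of $G_\Lambda(a+1,t,b+w)$. Lemma 3.3(i) and (7) therefore give, for large $C'$,

$$\begin{aligned}P(A\cap B\cap\{I\text{ is regular}\})&\le2\big(27\tau^{-3}e^{-(1-\tau)\Lambda}+8\Lambda^2e^{-\Lambda}\big)\sqrt{P(A)P(B)}\\&\le e^{-(1-2\tau)\Lambda}\sqrt{P(A)P(B)}.\end{aligned} \tag{8}$$

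**Step 3: induction over the tree.** Put $s=(1-13\tau)\Lambda/\tau$. We prove that

$$P(T(I)>x)\le\big(D|I|^\gamma/x\big)^s\qquad\text{for every node } I\text{ and every }x>0. \tag{9}$$

For a terminal node this follows from $T(I)<D$. Let $I$ be nonterminal, assume (9) for its children, and denote the right side of (9) by $Q$. If $T(I)>x$, then $I$ is regular and $T(J_1)+T(J_0)+T(J_2)>x$. There are three cases.

*Case 1: $T(J_0)>\tau^2x$.* This has probability at most $Q\big((2\omega)^\gamma/\tau^2\big)^s=2^{-s}Q$.

*Case 2: $T(J_i)>(\frac12+\tau)x$ for $i=1$ or $i=2$.* This has probability at most $2\big(e^\tau/(1+2\tau)\big)^sQ$.

*Case 3: neither of the above.* For $i=1,2$, let $x_i$ be the largest multiple of $\tau^2x$ strictly below $T(J_i)$. Then $x_1+x_2\ge(1-3\tau^2)x$ and $x_i\le(\frac12+\tau)x$. It follows that $x_1,x_2>0$ and $|x_1-x_2|\le3\tau x$. Hence

$$4x_1x_2=(x_1+x_2)^2-(x_1-x_2)^2\ge(1-15\tau^2)x^2\ge e^{-20\tau^2}x^2 .$$

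There are at most $\tau^{-4}$ possible pairs $(x_1,x_2)$. By (8) and the induction hypothesis, each pair contributes at most

$$e^{-(1-2\tau)\Lambda}\Big(\frac{D(|I|/2)^\gamma}{\sqrt{x_1x_2}}\Big)^s\le e^{-(1-2\tau)\Lambda+s\tau(1+10\tau)}\,Q\le e^{-\tau\Lambda}Q .$$

The last step uses $(1-13\tau)(1+10\tau)\le1-3\tau$.

Adding the three cases,

$$P(T(I)>x)\le\Big[2^{-s}+2\Big(\frac{e^\tau}{1+2\tau}\Big)^s+\tau^{-4}e^{-\tau\Lambda}\Big]Q .$$

Since $e^\tau<1+2\tau$, the bracket is at most one when $C'$ is large. This proves (9).

**Step 4: conclusion.** Define $D'$ by $\tau\log_2D'=\log(D/\tau)$. Taking $x=\tau R$ in (9) gives

$$P\big(S(I_*)>2\tau R\big)\le\exp\{-(1-13\tau)\Lambda\log_2(R/D')\}.$$

If $C'\ge3C_1D'$, then $R/D'\ge K/(C'\Lambda)\ge1$, so this is at most the bound claimed in the lemma.

Suppose now that $S(I_*)\le2\tau R$ and $N\le Kw$. The root covers at least $Kw$ times, so (5) applies to it. The maximal irregular nodes are disjoint, and at least a fraction $\omega/6$ of the times in each are bad. Together they therefore contain at most $\tau R$ segments.

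Every $\xi_i$ outside these nodes is counted in $S(I_*)$, so $\sum_i\xi_i\le3\tau R$. Allowing for one incomplete segment, every $K'\le K$ satisfies

$$\Big|\sum_{j\le K'}W_j\Big|\le3L\,(\tau R+3\tau R+1)\le9\tau K\le\epsilon K .$$

Here we used $3L\le\tau K$ and $3LR\le2K$, which hold for large $C'$. ∎

*Proof of Theorem 3.2.* Take $N$ and $C'$ from Lemma 3.4 with $\epsilon/8$ in place of $\epsilon$. Enlarge $C'$ so that $C'\ge8/\epsilon$, and put $C=4C'$.

Let $h=\lceil v/d\rceil$ and $w=hd$, so that $v\le w<2v$. Let $W_j$ be the average of $f-Ef$ over batches $(j-1)h+1,\dots,jh$. These variables satisfy the hypotheses of Lemma 3.4.

Let $n\ge N\vee\kappa v$, and let $b$ be the number of batches at sample size $n$. Then $|b/h-n/w|\le1$. Let $K$ be the least power of two with $K\ge n/w+1$. Then

$$K\ge\kappa/2,\qquad Kw\ge N,\qquad K/4\le b/h\le K .$$

Consequently

$$|\bar f_n-Ef|\le\frac4K\Big(1+\max_{K'\le K}\Big|\sum_{j\le K'}W_j\Big|\Big).$$

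Since $K\ge8/\epsilon$, the left side can exceed $\epsilon$ only if the maximum exceeds $\epsilon K/8$.

Sum the bound of Lemma 3.4 over the powers of two $K\ge\kappa/2$. Successive terms have ratio $e^{-(1-\epsilon/8)\Lambda}\le1/2$, so the sum is at most

$$2\exp\Big\{-\big(1-\tfrac\epsilon8\big)\Lambda\log_2\frac{\kappa}{2C'\Lambda}\Big\}\le\exp\Big\{-\big(1-\tfrac\epsilon8\big)\Lambda\log_2\frac{\kappa}{4C'\Lambda}\Big\}.$$

This implies (3). ∎

*Proof of Theorem 3.1.* Let $F_n$ be the distribution function of $\sqrt n(\theta_n-\theta)$, and put

$$\hat F_n(t)=\frac1{b_n}\sum_{i=1}^{b_n}\mathbb I\{\sqrt{m_n}(\theta_{i,n}-\theta)\le t\}.$$

Fix $t$ and a small $\epsilon>0$. We apply Theorem 3.2 to these indicators to show that, almost surely,

$$|\hat F_n(t)-F_{m_n}(t)|\le\epsilon\qquad\text{for all large }n. \tag{10}$$

Under (B.1), fix an integer $\Lambda\ge C$ with $(1-\epsilon)\Lambda\ge s\log2$. For all large $n_0\in\mathcal N$, Theorem 3.2 applies to the pair $(m_{n_0},d_{n_0})$ with $v=m_{n_0}\vee d_{n_0}$ and $\kappa=k_{n_0}$. This pair produces a deviation above $\epsilon$ at some $n\ge N\vee n_0$ with probability at most $(C\Lambda/k_{n_0})^s$. By the Borel–Cantelli lemma, almost surely only finitely many pairs do so. Each pair is used finitely often because $m_n\to\infty$. Hence (10) holds.

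Under (B.2), apply Theorem 3.2 at each large $n$ with $v=v_n$, $\kappa=n/v_n$ and $\Lambda=\lfloor\lambda_n\rfloor$. Since $\kappa/\lambda_n\to\infty$, we have $\log_2(\kappa/(C\Lambda))\sim\log_2(\kappa/\lambda_n)$. For small $\epsilon$, the bound (3) is therefore eventually at most $n^{-1-\eta}$ for some $\eta>0$, and (10) follows.

If the lower limit in (B.2) exceeds 3, the bound is eventually at most $n^{-3-\eta}$. A union bound over the at most $n^2$ pairs $m,d\le v_n$ then gives (10) for data-dependent choices.

Now take all rational $t$ and a sequence $\epsilon\downarrow0$. Assumption 2 and Theorem 2.6 show that $F_n\to\Phi$ uniformly and that, almost surely, $\hat F_n\to\Phi$ uniformly. On this event, with $u_n=\sqrt{m_n}(c_n-\theta)$,

$$\Delta_n(c_n)=\sup_t|\hat F_n(t+u_n)-F_n(t)|=\sup_t|\Phi(t+u_n)-\Phi(t)|+o(1).$$

Let $\Phi_j$ be the marginals of $\Phi$. The last supremum lies between $\max_j|\Phi_j(u_{n,j})-\frac12|$ and $\sum_j|u_{n,j}|/\sqrt{2\pi\Sigma_{jj}}$. This proves (2), and hence (b) and (c).

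Finally, each marginal of $\hat F_n$ converges uniformly to $\Phi_j$, which is strictly increasing with median zero. Therefore $\sqrt{m_n}(\check\theta_n-\theta)\to0$, which proves (a). ∎

## 4. EXACT LIMITS ON THE BATCH SIZE

We now show that the conditions of Theorem 3.1 are sharp. The first result concerns the case where no mixing rate is known.

**Theorem 4.1 (Necessity of the Series Test).** *Suppose $m_n\to\infty$ and $d_n$ is a function of $m_n$. Then OB-M is strongly consistent for every series and estimator satisfying Assumptions 1–3 if and only if (B.1) holds. If (B.1) fails, there are a stationary series with $\rho(g)\to0$ and a real-valued estimator satisfying Assumption 2 for which batching collapses.*

The second result locates the threshold for a prescribed slow rate.

**Theorem 4.2 (Exact Trade-off).** *Let $\lambda$ be a positive function, defined for all large real $g$, such that*

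- *$\lambda(g)$ is nondecreasing and tends to infinity,*
- *$\lambda(g)/\log g$ is nonincreasing, and*
- *$\lambda(g)=o(\log g/\log\log g)$.*

*Fix $c>0$ and suppose that, for large $n$,*

$$m_n=\big\lfloor n\,2^{-c\log n/\lambda(n)}\big\rfloor,\qquad 1\le d_n\le m_n .$$

*(a) If $c>1$, the conclusions (2) and (a)–(c) of Theorem 3.1 hold whenever Assumptions 1 and 2 hold and $\alpha(g)=O(e^{-\lambda(g)})$.*

*(b) If $c<1$, there are a stationary series with $\alpha(g)\le\rho(g)=O(e^{-\lambda(g)})$ and a real-valued estimator satisfying Assumption 2 for which batching collapses.*

Three observations accompany these theorems.

1. Theorem 4.1 covers fully overlapping, non-overlapping and fixed-fraction overlapping batches.
2. For those schemes, if $m_{n+1}-m_n\in\{0,1\}$, then (B.1) is equivalent to $m_n=O(n^{1-\delta})$ for some $\delta>0$. Indeed, the batch sizes between $m_n/2$ and $m_n$ contribute at least $(m_n/2)(m_n/2n)^s$ to the series. If the batch size changes only when $n$ doubles, then $k_n\ge(\log n)^\delta$ is already enough.
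3. The estimators in both counterexamples satisfy $|\theta_n-\theta|\le|\bar Z_n|$, where $\bar Z_n$ is the mean of $n$ independent standard normals. Adding moment assumptions or an iterated-logarithm bound would therefore not change the thresholds.

The last result explains the two repairs mentioned in Section 1.2.

**Lemma 4.3 (Condition (1) Is Not Sufficient).** *Let $d_n=1$. In each case below there are iid data and an estimator satisfying Assumption 2 and (1) with the stated behavior.*

*(a) For $m_n=\lfloor n^{1/3}\rfloor$, neither OB-I nor OB-II is strongly consistent.*

*(b) For $m_n=\lfloor n/(\log n)^\beta\rfloor$ with $0<\beta<1$, batching collapses.*

### 4.1 Proofs of Theorem 4.1, Theorem 4.2 and Lemma 4.3

The building block is a series with small maximal correlation that occasionally stays constant for a long time.

**Lemma 4.4.** *Let $s\ge6$, let $K\ge1$ be an integer, and put $\varrho(s):=4(s+1)2^{-s}<1/2$. There is a stationary series $\{X_t\}$ with uniform marginals on $[0,1]$ such that*

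$$\rho(g)\le\varrho(s)^{\lceil g/K\rceil}\quad(g\ge1),\qquad P(X_1=\dots=X_K\le y)\ge\tfrac12\,yK^{-s}\quad(0\le y\le1).$$

*Proof.* Put $\bar q_\ell=\ell^{-s}$ for $1\le\ell\le K$ and $\bar q_\ell=0$ for $\ell>K$. Let $q_\ell=\bar q_\ell-\bar q_{\ell+1}$ and $\mu=\sum_\ell\bar q_\ell$. Then $0\le\mu-1\le3\cdot2^{-s}$.

Partition $\mathbb Z$ into runs by a stationary renewal process with run-length distribution $(q_\ell)$. Give the runs independent uniform labels, and let $X_t$ be the label of the run containing $t$.

Let $A$ be the number of times $t\le0$ in the run containing $0$. Let $B$ be the number of times $t\ge1$ in the run containing $1$. The event $(A,B)=(a,b)$ occurs with $0$ and $1$ in different runs with probability $q_aq_b/\mu$. It occurs with $0$ and $1$ in the same run with probability $q_{a+b}/\mu$. In particular $P(A=a)=P(B=a)=\bar q_a/\mu$. Taking $B=K$ and using $\mu\le2$ gives the second assertion.

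The lengths and labels of the earlier runs, those of the later runs, and $(A,X_0,B,X_1)$ are mutually independent. By Theorem 2.5, to bound $\rho(1)$ it suffices to consider $F(A,X_0)$ and $G(B,X_1)$ with mean zero and variance one.

Let $\bar F_a$ and $f_a$ be the integral and the $L^2[0,1]$ norm of $F(a,\cdot)$. Define $\bar G_b$ and $h_b$ in the same way from $G$. Then

$$|E[FG]|\le\frac1\mu\Big|\sum_aq_a\bar F_a\Big|\Big|\sum_bq_b\bar G_b\Big|+\frac1\mu\sum_{a,b}q_{a+b}f_ah_b. \tag{11}$$

We have $\sum_a\bar q_a\bar F_a=0$ and $\sum_a\bar q_af_a^2=\mu$. By Cauchy–Schwarz,

$$\Big|\sum_aq_a\bar F_a\Big|=\Big|\sum_a\bar q_{a+1}\bar F_a\Big|\le\sqrt{(\mu-1)\mu}.$$

The same holds for $G$, so the first term in (11) is at most $\mu-1\le3\cdot2^{-s}$.

For the second term, use $q_\ell\le s\ell^{-s-1}$ for $\ell<K$ and $a+b\ge2\sqrt{ab}$. These give

$$q_{a+b}\le2^{-s}\sqrt{\bar q_a\bar q_b}\,\Big(\frac{s}{a+b}+\mathbb I\{a+b=K\}\Big).$$

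Hilbert's inequality $\sum_{a,b\ge1} x_ay_b/(a+b)\le\pi\|x\|_2\|y\|_2$ and Cauchy–Schwarz bound the second term by $(\pi s+1)2^{-s}$. Thus $\rho(1)\le\varrho(s)$.

The conditional law of the future given the past depends only on $(A,X_0)$, which is almost surely determined by the last $K$ observations. So the series is Markov of order $K$. Take a centered element of $L^2(\mathcal F_{jK+1}^\infty)$ and condition it successively on $\mathcal F_{-\infty}^{jK},\mathcal F_{-\infty}^{(j-1)K},\dots,\mathcal F_{-\infty}^0$. Each step yields a function of the last $K$ observations and multiplies the $L^2$ norm by at most $\rho(1)$. Hence $\rho(jK+1)\le\varrho(s)^{j+1}$, which gives the first assertion. ∎

Next we combine independent building blocks, one for each batch size. Suppose $m_n\to\infty$, and let $M$ be the set of values of $m_n$. For $m\in M$, let $n(m)$ be the first $n$ with $m_n=m$, and put

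$$w_m=m\vee d_{n(m)},\qquad K_m=\lceil n(m)/w_m\rceil=\lceil k_{n(m)}\rceil .$$

**Lemma 4.5.** *Suppose $s_m\ge6$, $s_m\to\infty$ and*

$$\sum_{m\in M}K_m^{-s_m}/s_m=\infty. \tag{12}$$

*Then there are a stationary series and a real-valued estimator satisfying Assumption 2 such that batching collapses and*

$$\rho(g)\le\sup_{m\in M}\varrho(s_m)^{\lceil g/(w_mK_m)\rceil}\longrightarrow0\qquad(g\to\infty). \tag{13}$$

*Proof.* For each $m\in M$, take $w_m$ independent copies of the series in Lemma 4.4 with parameters $(s_m,K_m)$. Interleave them, with one copy on each residue class modulo $w_m$, and call the result $X^{(m)}$. This series is stationary, because a unit shift permutes the copies and shifts one of them.

Take the series $X^{(m)}$ to be independent of each other and of an iid standard normal series $\{Z_t\}$. Put $Y_t=(Z_t,(X_t^{(m)})_{m\in M})$. Theorem 2.5 gives the inequality in (13). The supremum tends to zero because $\varrho(s_m)<1/2$ and $\varrho(s_m)\to0$.

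Let $y_m=1/(ms_m)$ and $\theta=0$. With $\bar Z_n$ the mean of $Z_1,\dots,Z_n$, define

$$\theta_n=\bar Z_n\,\mathbb I\Big\{\min_{1\le t\le n}X_t^{(n)}>y_n\Big\}\quad(n\in M),\qquad\theta_n=\bar Z_n\quad(n\notin M). \tag{14}$$

This is a functional of the empirical measure, since $n$ is almost surely its number of atoms. For $n\in M$ we have $P(\theta_n\ne\bar Z_n)\le ny_n\to0$, so Assumption 2 holds.

Let $E_m$ be the event that, for some $r\in\{1,\dots,m\}$,

$$X^{(m)}_{r+jw_m}\le y_m\qquad\text{for all }0\le j<K_m .$$

By Lemma 4.4 and the independence of the copies,

$$P(E_m)\ge1-\exp\big(-\tfrac12my_mK_m^{-s_m}\big)\ge\frac{K_m^{-s_m}}{4s_m}.$$

At sample size $n(m)$, every batch meets each of the residue classes $1,\dots,m$ modulo $w_m$. If $w_m=m$, this is because a batch has length $m$. Otherwise it is because every batch starts at a time congruent to $1$. Since $n(m)\le w_mK_m$, all batch estimates at that sample size are zero on $E_m$.

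The events $E_m$ are independent. By (12) and the second Borel–Cantelli lemma, infinitely many of them occur almost surely. ∎

*Proof of Theorem 4.1.* Sufficiency is Theorem 3.1(a). Suppose (B.1) fails. Since $d_n$ is a function of $m_n$, we have $\mathcal N=\{n(m):m\in M\}$. Also $K_m\le2k_{n(m)}$, so $\sum_mK_m^{-s}=\infty$ for every $s$.

We can therefore partition $M$ into consecutive finite sets $M_6,M_7,\dots$ with $\sum_{m\in M_j}K_m^{-j}\ge j$. Put $s_m=j$ on $M_j$. Then (12) holds, and Lemma 4.5 applies. ∎

*Proof of Theorem 4.2.* Since $\lambda(n)\to\infty$, we have $\log m_n\sim\log n$. The two monotonicity assumptions give

$$\lambda(n)\,\frac{\log m_n}{\log n}\le\lambda(m_n)\le\lambda(n).$$

Hence

$$\lambda(m_n)\sim\lambda(n),\qquad\log_2k_n\sim\frac{c\log n}{\lambda(n)}. \tag{15}$$

(a) Take $v_n=m_n$ and $\lambda_n=\lambda(m_n)-c_0$, where the constant $c_0$ is chosen so that $\alpha(v_n)\le e^{-\lambda_n}$. The growth assumption on $\lambda$ gives $\log\lambda_n=O(\log\log n)=o(\log k_n)$. So $k_n/\lambda_n\to\infty$, and by (15) the lower limit in (B.2) equals $c>1$.

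(b) The factor $2^{-c\log n/\lambda(n)}$ is nonincreasing and at most one, so $m_{n+1}\le m_n+1$ for large $n$. Thus $M$ contains all large integers. By (15),

$$\log_2K_m\sim\frac{c\log m}{\lambda(m)},\qquad w_mK_m=m^{1+o(1)}.$$

Choose $a\in(1,1/c)$, and put $s_m=6\vee\big(a\lambda(m)/\log2\big)$ for large $m$ and $s_m=6$ otherwise. Then $K_m^{-s_m}/s_m=m^{-ac+o(1)}$, so (12) holds and Lemma 4.5 applies.

It remains to bound (13). Choose $\beta\in(1/a,1)$, and let $g$ be large.

- If $m\ge g^\beta$, then $\lambda(m)\ge\lambda(g^\beta)\ge\beta\lambda(g)$. Hence $\varrho(s_m)=e^{-(a+o(1))\lambda(m)}\le e^{-\lambda(g)}$.
- If $m<g^\beta$, then $w_mK_m\le g^{(1+\beta)/2}$. The corresponding term of (13) is at most $2^{-g^{(1-\beta)/2}}\le e^{-\lambda(g)}$.

Thus $\rho(g)\le e^{-\lambda(g)}$ for all large $g$. ∎

*Proof of Lemma 4.3.* In both cases $\alpha(g)=0$ and $b_n\sim n$, so (1) holds.

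(a) Let the $Y_t$ be standard normal, let $\theta=0$, and for $n\ge3$ put

$$\theta_n=\bar Y_n+\mathbb I\big\{\sqrt n\,\bar Y_n>\sqrt{\log\log n}\big\}.$$

The indicator tends to zero in probability, so Assumption 2 holds. By the law of the iterated logarithm, it equals one infinitely often almost surely. Thus $\sqrt{m_n}\,\theta_n\not\to0$.

Next, $E\bar\theta_n=P(Y_1>\sqrt{\log\log m_n})\ge1/\log m_n$ for large $n$. The batch estimates are $m_n$-dependent with bounded variance, so $\mathrm{Var}(\sqrt{m_n}\,\bar\theta_n)=O(m_n^2/n)\to0$. Hence $\sqrt{m_n}\,\bar\theta_n\to\infty$ in probability. Condition (B.1) holds, so Theorem 3.1(b) and (c) show that both methods fail.

(b) Here $M$ contains all large integers, and we discard $m<3$. Use the estimator (14), now with every $X^{(m)}$ an iid uniform series and $y_m=1/(m\log m)$. Assumption 2 holds as before.

Divide $\{1,\dots,n(m)\}$ into consecutive cells of length $\lfloor m/2\rfloor$. There are at most $3n(m)/m$ complete cells, and every batch contains one. Independently across cells, each complete cell contains a value $X_t^{(m)}\le y_m$ with probability at least $1/(6\log m)$.

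So all complete cells contain such a value with probability at least $(6\log m)^{-3n(m)/m}=m^{-o(1)}$, and in that case all batch estimates vanish. These events are independent over $m$, and their probabilities have infinite sum. Hence batching collapses. ∎

## 5. SUMMARY OF INSIGHT AND POSTSCRIPT

(a) For the usual choices of batch size, such as $n^{1/3}$ or $\sqrt n$, strong consistency of OB-M requires no knowledge of the mixing rate. A rate matters only when the effective number of batches grows more slowly than every power of $n$.

(b) The thresholds in Theorems 4.1 and 4.2 are the same for fully overlapping and non-overlapping batches. Overlap raises $b_n$ but does not permit larger batches.

(c) OB-I and OB-II each need an almost sure rate for their center, which a central limit theorem does not supply. Median centering removes that requirement and uses only the batch estimates.

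(d) We have not settled the boundary case $c=1$ of Theorem 4.2, or the necessity of (B.1) when one batch size is paired with many offsets. For subpolynomial mixing rates faster than those covered by Theorem 4.2, we have proved that (B.2) is sufficient but not that it is sharp.
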